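\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Inf}{\operatorname{Inf}}

\title{Jackknife Thresholds for Open Set Classification --\\ The Worst-Case Exponent $3/8$ of the GPD Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GPD classifier of Vignotto and Engelke runs two tests on the distances from a new point to its $k+1$ nearest neighbors among $n$ training points. Both thresholds are set by the jackknife in order to reach a prescribed type I error. We determine, up to logarithmic factors, how accurate this calibration is in the worst case. For each test, in every dimension, and for large $k$ with $k^{5/4}\log n\lesssim n$, we construct a smooth density, depending on $n$ and $k$, under which the type I error of the trained test misses its target by at least a constant times $k^{3/8}/\sqrt n$ with probability $0.9$. No other fixed jackknife quantile avoids this. Conversely, for every non-atomic distribution on a separable metric space, the jackknife estimates the type I error at all thresholds to within $k^{3/8}/\sqrt n+k/n$, up to logarithmic factors and with high probability. The second term is also necessary. For statistics that are monotone in the distances, the upper bound holds with $1/4$ in place of $3/8$.
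\end{abstract}

\section{Introduction}

An open set classifier has to decide whether a new point comes from the distribution of its training data. No examples of the alternative are available, so the one error that can be calibrated is the type I error, the probability of marking a known point as unknown. A classifier is trained once and used many times. What matters to its user is therefore the type I error given the training set, which we call the realized level.

Vignotto and Engelke (2018) proposed the GPD classifier (GPDC) for this task. It fits a generalized Pareto distribution to the $k+1$ smallest distances from the new point to the training data. It then tests the estimated shape parameter and an extrapolated radius. To choose the thresholds, each of the $n$ training points is treated in turn as a new point, and quantiles of the resulting $n$ jackknife statistics are taken. If these statistics were an independent sample, the realized level of each test would be within about $n^{-1/2}$ of its target, whatever the distribution.

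We show how much of this guarantee survives. Our results are the following.
\begin{itemize}
\item For each of the two tests, and for large $k$ with $k^{5/4}\log n\lesssim n$, there is a smooth density on $\mathbb R^p$ under which the realized level is off by at least order $k^{3/8}/\sqrt n$. The expected excess over the target is also at least of this order (Theorem~\ref{low}). For larger $k$, up to a small multiple of $n$, there is a lower bound of order $k/n$ (Theorem~\ref{low2}).
\item No non-atomic distribution, in any separable metric space, makes the jackknife less accurate than $k^{3/8}/\sqrt n+k/n$, up to a factor $\log^4n$ (Theorem~\ref{up}).
\item For the $k$-th neighbor distance and other monotone statistics, the upper bound improves to $k^{1/4}/\sqrt n+k/n$ (Theorem~\ref{mono}).
\end{itemize}
In the main range, then, the $n$ jackknife statistics can be worth as few as $n/k^{3/4}$ independent ones, and essentially never fewer. These are worst-case statements: the densities in the lower bounds depend on $n$ and $k$. They also concern each test separately, and not the Bonferroni combination of the two.

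Section~\ref{rel} reviews earlier work and Section~\ref{tools} lists the results that we use. Section~\ref{gpdc} describes the GPDC and explains where the exponent comes from. The lower and upper bounds are proved in Sections~\ref{seclow} and~\ref{secup}. Section~\ref{app} combines them and compares the GPDC with other procedures.

\section{Related Work}\label{rel}

Leave-one-out estimates for classification rules that use $k$ neighbors go back to Rogers and Wagner (1978) and Devroye and Wagner (1979). Their root mean square error is $O(\sqrt{k/n})$ for every such rule and every distribution. For the majority vote it is $O(k^{1/4}/\sqrt n)$; see Devroye et al.\ (1996, Chapter 24). Celisse and Mary-Huard (2018) give exponential bounds that depend on the dimension, and Bax et al.\ (2014) give dimension-free ones for a different estimate. In predictive inference, Barber et al.\ (2021) show that the jackknife for $k$-nearest neighbor regression loses at most $O(\sqrt{k/n})$ of its coverage. Steinberger and Leeb (2023) and Liang and Barber (2023) derive coverage given the training set from stability assumptions.

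In novelty detection, Zhao and Saligrama (2009) rank a new point among the leave-one-out neighbor distances, and Gu et al.\ (2019) study averages of such distances. Maurer (2022) proves a bound of order $n^{-1/2}$ in any metric space for the first neighbor distance at a fixed threshold. The shape statistic of the GPDC is, up to sign, the reciprocal of the dimension estimator of Levina and Bickel (2004). Unlike a neighbor distance, it can move in either direction when a point is added.

For the statistics of the GPDC we know of no earlier lower bound that grows with $k$, and of no distribution-free upper bound with an exponent of $k$ below $1/2$. Our results show that neither of the classical exponents $1/2$ and $1/4$ is the right one.

The upper bound borrows several devices. The dyadic decomposition in Lemma~\ref{sum} adapts that of Bousquet et al.\ (2020), who build on Feldman and Vondr\'ak (2019). We combine it with coloring of a dependency graph as in Janson (2004). Using Sperner's theorem for anti-concentration is an idea of Erd\H{o}s (1945). The link between influences and the number of changes along a chain appears in Blais et al.\ (2015).

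\section{Probabilistic Tools}\label{tools}

We use the inequalities of Hoeffding and Chernoff freely, together with the following results.

\begin{lemma}[Finner, 1992]\label{finner}
Let $f_1,\dots,f_m\ge0$ be functions of independent random variables, each of which is used by at most $d$ of the functions. Then $E\prod_if_i\le\prod_i(Ef_i^d)^{1/d}$.
\end{lemma}

If $Y_i\in[0,1]$ are such functions, we may take $f_i=e^{Y_i/d}$ and use $Ee^{Y_i}\le e^{2EY_i}$. This gives a tail bound of the kind in Gavinsky et al.\ (2015),
\begin{equation}\label{read}
P\Big(\sum_iY_i\ge2\sum_iEY_i+dx\Big)\le e^{-x},\qquad x>0.
\end{equation}

\begin{lemma}[Erd\H{o}s, 1945]\label{sperner}
A family of subsets of an $m$-element set that contains no chain of three sets has at most $2\binom{m}{\lfloor m/2\rfloor}\le2^{m+1}/\sqrt{m+1}$ members.
\end{lemma}

\begin{lemma}[Rogozin, 1961]\label{rog}
A sum of independent Bernoulli variables, at least $m$ of which have parameter in $[1/8,7/8]$, takes each value with probability at most $C/\sqrt m$, for a universal $C$.
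\end{lemma}

\begin{lemma}[Stone's lemma; Devroye et al., 1996, Corollary 11.1]\label{stone}
In a finite subset of $\mathbb R^p$ with distinct distances, each point is among the $k$ nearest neighbors of at most $\gamma_pk$ others, where $\gamma_p$ depends only on $p$.
\end{lemma}

The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality states that the empirical distribution function of $n$ independent observations is uniformly within $\varepsilon$ of the true one with probability at least $1-2e^{-2n\varepsilon^2}$ (Massart, 1990).

Finally, let $g$ be a $\{0,1\}$-valued function of $m$ independent fair bits $\omega$, and let $\omega^{\oplus j}$ be $\omega$ with bit $j$ flipped. The sum $\sum_jP\{g(\omega)\ne g(\omega^{\oplus j})\}$ is at least the variance of $g$, by the Poincar\'e inequality. It is at most $\sqrt m$ if $g$ is monotone. Both facts are in O'Donnell (2014, Chapter 2).

\section{The GPD Classifier}\label{gpdc}

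\subsection{Algorithm description}

Let $X_1,\dots,X_n$ be independent with a non-atomic Borel law $\mu$ on a separable metric space, and let $1\le k\le n-2$. On $\mathbb R^p$ we use the Euclidean distance. For a point $x$, let $D_{(1)}\le D_{(2)}\le\dots$ be its ordered distances to the training points. The GPDC marks $x$ as unknown if either of
\[
\widehat\xi=\frac1k\sum_{j=1}^k\log\frac{D_{(j)}}{D_{(k+1)}},\qquad -q_{1/n}=D_{(k+1)}\,k^{\widehat\xi}
\]
is too large. To treat both at once, fix $b\in[1,2]$ and put
\begin{equation}\label{T}
T(x)=\log D_{(k+1)}-\frac bk\sum_{j=1}^k\log D_{(j)}.
\end{equation}
For $b=1$ we have $\widehat\xi=-T$. For $k\ge8$ and $b=\log k/(\log k-1)$ we have $\log(-q_{1/n})=-(\log k-1)T$. Both tests therefore reject for small values of a statistic \eqref{T}.

Let $T^{(i)}$ be the statistic at $X_i$ computed from the other $n-1$ points, and let $t_r$ be the $r$-th smallest of the $T^{(i)}$. The test that rejects below $t_r$ has realized level
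\[
\alpha_r=\mu\{x:T(x)<t_r\}.
\]
To aim at level $\alpha$ one takes $r=\lceil\alpha n\rceil$. In the GPDC, $\alpha$ is half of the overall level. We also define
\[
F(t)=\mu\{x:T(x)\le t\},\qquad\widehat F(t)=\frac1n\sum_{i=1}^n1\{T^{(i)}\le t\},\qquad\Delta=\sup_t|\widehat F(t)-F(t)|.
\]

If $\mu$ has a density on $\mathbb R^p$, the $T^{(i)}$ are almost surely distinct. Indeed, $T^{(i)}-T^{(j)}$ is one of finitely many non-trivial linear combinations of the functions $\log\|x_l-x_m\|$. The gradient of such a combination is a non-zero rational function, so the combination vanishes only on a null set. Under a density we thus have
\begin{equation}\label{leveldelta}
|\alpha_{\lceil\alpha n\rceil}-\alpha|\le\Delta+1/n.
\end{equation}

\subsection{Limitation of the jackknife}

The following picture is informal and is made precise in the next section. Suppose that the data form about $n/k$ tight clusters of slightly fewer than $k$ points. A training point sees one member of its cluster fewer than a new point does. If that one neighbor moves $T$ across the threshold, the jackknife misjudges the whole cluster. If this happens with probability $\pi$ per cluster, the total error is about $(k/n)\sqrt{\pi n/k}=\sqrt{\pi k/n}$.

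Usually a statistic of $k$ neighbors fluctuates $\sqrt k$ times more than one neighbor moves it. Then $\pi\approx k^{-1/2}$, which gives the exponent $1/4$. In \eqref{T}, however, an additional close neighbor lowers both $\log D_{(k+1)}$ and the average that is subtracted from it. The density can be chosen so that these effects cancel on average. What remains is a random walk of only $\sqrt k$ steps, so $\pi\approx k^{-1/4}$ and the exponent becomes $3/8$.

\section{The Lower Bound}\label{seclow}

\subsection{General setting}

We work with a limiting model in which the logarithms of the distances are explicit. Its parameters are an integer $M$ and reals $\lambda,h,H>0$ with $M(\lambda+h)=n$, $h\le k/2$ and $H>h$. A random point has a \emph{block} $B$, uniform on $\{1,\dots,M\}$, and an independent \emph{scale} $U$. With probability $\lambda/(\lambda+h)$ it is a \emph{core} point and $U=-k/b$. Otherwise it is a \emph{halo} point and $U$ is uniform on $(0,h)$. Each core thus has mass $\lambda/n$.

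The log-distance between two points is $\max(U,U')$ if they share a block, and $H$ otherwise. Let $T^*$, $t_r^*$ and $F^*$ be defined as before from these log-distances. Let $\delta_r$ be the distance from $\alpha$ to the interval $[F^*(t_r^*-),F^*(t_r^*)]$.

\begin{lemma}\label{real}
Suppose that $P(\delta_r>\varepsilon)\ge0.95$ for every $r$. Then for every $p\ge1$ there is a compactly supported $C^\infty$ density on $\mathbb R^p$ under which $P(|\alpha_r-\alpha|\ge\varepsilon)\ge0.9$ for every $r$.
\end{lemma}

\begin{proof}
Let $V$ be independent of $(B,U)$ with a compactly supported $C^\infty$ density, and let $v$ be a unit vector. For $\Lambda>0$, the vector
\[
X=Be^{\Lambda H}v+e^{\Lambda U}V
\]
also has such a density. For two independent copies, $\Lambda^{-1}\log\|X-X'\|$ converges almost surely to their log-distance as $\Lambda\to\infty$. The statistic \eqref{T} is a continuous, positively homogeneous function of the logarithms of the distances. Hence $T/\Lambda\to T^*$ at an independent new point, and $t_r/\Lambda\to t_r^*$. By Fatou's lemma, almost surely,
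\[
F^*(t_r^*-)\le\liminf\alpha_r\le\limsup\alpha_r\le F^*(t_r^*).
\]
There are finitely many $r$, so every sufficiently large $\Lambda$ will do.
\end{proof}

We now compute $T^*$ at a point whose block contains $N$ core points and $N'$ halo points of the training set, not counting the point itself. Let $\Gamma_1<\Gamma_2<\dots$ be the scales of these halo points.
\begin{enumerate}
\item[(a)] Suppose $N+N'\le k$ and put $m=k-N-N'$. Then $T^*$ equals $H(1-bm/k)$ plus a term in $[-2h,k-m]$. If $bm=k$, this gives $T^*\le k-k/b\le k/2$. We fix $H$ so large that $|T^*|>2k$ for every other $m$, with the sign of $1-bm/k$.
\item[(b)] Suppose $N+N'>k$. At a halo point, $T^*\le h\le k/2$. At a core point with $N>k$, $T^*=k-k/b\le k/2$.
\item[(c)] At a core point with $N\le k<N+N'$, put $J=k+1-N$. Then
\begin{equation}\label{W}
T^*=W_J:=k+1+(\Gamma_J-J)-\frac bk\sum_{j<J}\Gamma_j.
\end{equation}
\end{enumerate}
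Only case (c) can produce values in $\mathcal J=(3k/4,5k/4)$. In cases (a) and (b), the counts $N$ and $N'$ decide on which side of $\mathcal J$ the value falls.

From now on $N$ is the total number of core training points in a block, and $J=k+1-N$. In case (c), a new core point has statistic $W_J$, whereas a core training point has jackknife statistic $W_{J+1}$. Given all counts, the difference between a $W_J$ and a $W_{J+1}$, from the same or different blocks, is a non-constant affine function of variables with a joint density. Therefore, almost surely,
\begin{equation}\label{noatom}
\delta_r=|F^*(t_r^*)-\alpha|\quad\text{whenever }t_r^*\in\mathcal J.
\end{equation}

\subsection{The error in the realized level}

The idea is to move two halo points in each block in opposite directions. This leaves $W_{J+1}$, and with it the threshold, unchanged, but it changes $W_J$.

\begin{theorem}\label{low}
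Let $\alpha\in(0,1)$ and $p\ge1$. There are constants $c=c(\alpha)>0$ and $C=C(\alpha,p)$ with the following property. If $b\in[1,2]$, $k\ge C$ and $n\ge Ck^{5/4}\log n$, then there is a compactly supported $C^\infty$ density on $\mathbb R^p$ under which
\begin{equation}\label{lowa}
P\Big(|\alpha_r-\alpha|\ge c\,\frac{k^{3/8}}{\sqrt n}\Big)\ge0.9\qquad\text{for every }r=1,\dots,n,
\end{equation}
and
\begin{equation}\label{lowb}
E(\alpha_{\lceil\alpha n\rceil}-\alpha)_+\ge\frac c4\,\frac{k^{3/8}}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
The constants $A,A',c_1,c_2$ and those implicit in $O(\cdot)$ depend only on $\alpha$, and $C$ is chosen last. Put $\eta=\min(\alpha,1-\alpha)/4$ and
\[
M=\lfloor n/(k+k^{3/4})\rfloor,\qquad\lambda=k-A\sqrt k,\qquad h=n/M-\lambda.
\]
Since $M\ge k^{1/4}$, we have $k^{3/4}\le h\le4k^{3/4}$.

\emph{Step 1: what the threshold does not see.} Call a block \emph{movable} if $J\ge3$ and it has at least $J+1$ halo points. Let $\mathcal G$ be generated by all core and halo counts and all ordered halo scales, except that in each movable block the pair $(\Gamma_{J-1},\Gamma_J)$ is replaced by its sum $S$.

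Given the counts, the ordered halo scales of the blocks are independent and uniform on simplices. Given $\mathcal G$, the variables $\Gamma_J$ of the movable blocks are therefore independent, each uniform on
\begin{equation}\label{range}
[\,S/2,\ \min(\Gamma_{J+1},S-\Gamma_{J-2})\,].
\end{equation}
By \eqref{W}, $W_{J+1}$ is $\mathcal G$-measurable and
\[
W_J=W_{J+1}+1-\Gamma_{J+1}+(1+b/k)\Gamma_J.
\]
So $W_J$ is conditionally uniform on a $\mathcal G$-measurable interval $Q$.

By (a)--(c), the list of ordered jackknife statistics, truncated to the closure of $\mathcal J$, is $\mathcal G$-measurable. So are the event $\{t_r^*\in\mathcal J\}$ and the value of $t_r^*$ on it. On this event,
\begin{equation}\label{bern}
F^*(t_r^*)=G+\frac\lambda n\sum_{\text{movable blocks}}1\{W_J\le t_r^*\},
\end{equation}
where $G$ is $\mathcal G$-measurable and the indicators are conditionally independent.

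Call a movable block \emph{active at} $z\in\mathbb Z$ if $Q$ has length at most $8$ and contains $[z-1,z+2]$. This property is $\mathcal G$-measurable. If $t_r^*\in[z,z+1]$, the indicator of such a block has conditional mean in $[1/8,7/8]$.

\emph{Step 2: the statistic is confined to a short interval.} In Steps 2 and 3 we let the sample size be Poisson with mean $n$. The blocks are then independent and $N$ is Poisson with mean $\lambda$. The halo scales form an independent unit rate Poisson process on $(0,h)$, which we extend to $(0,\infty)$.

By Chebyshev's inequality we can fix $A$ so that
\begin{equation}\label{J}
A\sqrt k/2\le J\le2A\sqrt k
\end{equation}
with probability at least $1-\eta/2$. Given such a $J$, we have $P(\Gamma_{J+1}>h)=O(k^{-1/4})$ and
\[
E|W_J-k-1|\le\sqrt J+J^2/k=O(k^{1/4}).
\]
So we can fix $A'$ such that, with probability at least $1-\eta$, a block is movable and has
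\[
W_J\in\mathcal R:=[k+1-A'k^{1/4},\,k+1+A'k^{1/4}]\subset\mathcal J.
\]
Let $\mathcal E_1$ be the event that at least $(1-2\eta)M$ blocks have this property. It fails with probability at most $e^{-2\eta^2M}\le n^{-2}$. On $\mathcal E_1$, the law $F^*$ gives $\mathcal R$ mass at least $(1-2\eta)\lambda/(\lambda+h)\ge1-3\eta$. Hence $\delta_r\ge\eta$ on $\mathcal E_1$ unless $t_r^*\in\mathcal R$.

\emph{Step 3: many blocks are active.} Let $[z,z+1]$ meet $\mathcal R$. We claim that a block is active at $z$ with probability at least $c_1k^{-1/4}$.

Let $g_1,g_2,g_3$ be the successive gaps between $\Gamma_{J-2},\Gamma_{J-1},\Gamma_J,\Gamma_{J+1}$. The interval \eqref{range} is $[\Gamma_J-g_2/2,\Gamma_J+\min(g_1,g_3)]$. A movable block is therefore active at $z$ if all three gaps lie in $[4,5]$ and $W_J\in[z,z+1]$.

With probability bounded below, $J$ satisfies \eqref{J} and the gaps lie in $[4,5]$. Condition on such values. The requirement
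\[
k+1+\Gamma_{J-2}+g_1+g_2-J-\frac{bJ^2}{2k}\in[z+\tfrac14,z+\tfrac34]
\]
confines $\Gamma_{J-2}$ to an interval of length $1/2$ within $O(\sqrt J)$ of $J$. By Stirling's formula, the gamma density of $\Gamma_{J-2}$ is at least a constant times $k^{-1/4}$ there. For such $\Gamma_{J-2}$ we have $\Gamma_{J+1}<h$, so the block is movable.

Given also $\Gamma_{J-2}$, the earlier scales are $J-3$ independent uniform points of $(0,\Gamma_{J-2})$. So $\sum_{j<J}\Gamma_j$ has mean $J^2/2+O(k^{3/4})$ and standard deviation $O(k^{3/4})$. With conditional probability at least $1/2$, the sum $(b/k)\sum_{j<J}\Gamma_j$ is within $1/4$ of $bJ^2/(2k)$, and then $W_J\in[z,z+1]$. This proves the claim.

Let $\mathcal E_2$ be the event that, for each such $z$, at least $m=c_2nk^{-5/4}$ blocks are active at $z$. Since $nk^{-5/4}\ge C\log n$, Chernoff's inequality and a union bound show that for a suitable $c_2$ it fails with probability at most $n^{-2}$.

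\emph{Step 4: anti-concentration.} The Poisson sample size equals $n$ with probability at least $1/(e\sqrt n)$. For a sample of size exactly $n$, the event $\mathcal E_1\cap\mathcal E_2$ therefore fails with probability at most $2en^{-3/2}$.

Let $\varepsilon=ck^{3/8}/\sqrt n$ with $c<\eta$. The event $\mathcal E_2\cap\{t_r^*\in\mathcal R\}$ belongs to $\mathcal G$. On it we apply Lemma~\ref{rog} to \eqref{bern}. Together with Step 2 and \eqref{noatom}, this gives
\[
P(\delta_r\le\varepsilon)\le2en^{-3/2}+O\Big(\frac{2\varepsilon n/\lambda+1}{\sqrt m}\Big)=O(c)+O(C^{-1/2}).
\]
This is at most $0.05$ for small $c$ and large $C$. Lemma~\ref{real} now gives \eqref{lowa}.

\emph{Step 5: the sign of the error.} Work under the density just obtained, with $r=\lceil\alpha n\rceil$ and a new point $X_0$. Let $S_0,\dots,S_n$ be the jackknife statistics of $X_0,\dots,X_n$. They are exchangeable and distinct, and $S_0=T(X_0)$. By Lemma~\ref{stone}, $S_i\ne T^{(i)}$ for at most $d=\lceil\gamma_p\rceil(k+1)$ indices $i\ge1$. If $S_0$ has rank at most $r-d$, it follows that $S_0<t_r$. Hence $E\alpha_r\ge(r-d)/(n+1)\ge\alpha-(d+1)/n$, and
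\[
2E(\alpha_r-\alpha)_+=E|\alpha_r-\alpha|+E(\alpha_r-\alpha)\ge0.9\,\varepsilon-(d+1)/n.
\]
Since $k/n\le(C\log n)^{-1/2}k^{3/8}/\sqrt n$, we obtain \eqref{lowb} for large $C$.
\end{proof}

Because \eqref{lowa} holds for every $r$, no deterministic adjustment of the nominal level removes the error, even one that uses knowledge of the density. For larger $k$, the mass of a single core becomes the obstacle.

\begin{theorem}\label{low2}
Let $\alpha\in(0,1)$. There is $C=C(\alpha)$ such that, if $p\ge1$, $b\in[1,2]$ and $C\log n\le k\le n/C$, then some compactly supported $C^\infty$ density on $\mathbb R^p$ gives $P\{|\alpha_r-\alpha|\ge k/(3n)\}\ge0.9$ for every $r$.
\end{theorem}

\begin{proof}
Put $\theta=\alpha/100$. Since $n/k$ is large, we can choose $\lambda\in[(1-2\theta)k,(1-\theta)k]$ with $(1-\alpha)n/\lambda\in\mathbb Z+\frac12$, and $M$ with $n/M\in[(1+\theta)k,(1+2\theta)k]$. Then $h\le4\theta k$.

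By Chernoff's inequality, with probability at least $0.95$ every block has at least $k+2$ points and $(1-3\theta)k\le N\le k$. On this event, halo points have statistics at most $h$ and total mass at most $4\theta$. Core points, whether new or in the training set, have statistics in $[N-1-2h,N+h]\subset\mathcal J$.

If $t_r^*\le h$, then $\delta_r\ge\alpha-4\theta$. Otherwise $t_r^*\in\mathcal J$ and $1-F^*(t_r^*)$ is an integer multiple of $\lambda/n$, so $\delta_r\ge\lambda/(2n)$ by \eqref{noatom}. In both cases $\delta_r>k/(3n)$, and Lemma~\ref{real} applies.
\end{proof}

\section{The Upper Bound}\label{secup}

We now show that no distribution produces an essentially stronger cancellation. Throughout this section $n$ is large and $L=\log n$. A bound holds \emph{with high probability} if, for every fixed $a$, its constants can be chosen depending only on $a$ so that it fails with probability at most $n^{-a}$. Union bounds over polynomially many events preserve this property. The letter $C$ denotes such constants and may change from line to line.

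\subsection{Level crossings}

When close neighbors are deleted one at a time, $T$ follows a path like a Hill plot. The next lemma will show that in $m$ steps this path crosses no level much more than $\sqrt m$ times, whatever the distances are. A \emph{record} of a sequence is a term that is strictly larger than all earlier ones, the first term included.

\begin{lemma}\label{cross}
Let $1/n\le\beta\le1/(2m)$, $0\le e_1\le\dots\le e_m$ and $d_1,\dots,d_m\ge0$ be deterministic. Suppose that each of the sequences $d_j,d_{j+1},\dots,d_m$ has at most $R$ records. Select each position in $\{1,\dots,m\}$ independently with probability $1/2$, let $u_1<u_2<\dots$ be the selected positions, and put
\[
A_J=\beta\sum_{j\le J}(e_{u_j}+d_j),\qquad Y_J=e_{u_J}-A_{J-1}.
\]
With high probability, for all $t$ simultaneously, the sequence $1\{Y_J\le t\}$ changes value at most $CL^{3/2}\sqrt{Rm}$ times.
\end{lemma}

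\begin{proof}
Call the position $u=u_J$ a \emph{hit} for $t$ if
\begin{equation}\label{hit}
A_{J-1}<e_u-t\le A_J.
\end{equation}
Since $Y_{J+1}\ge e_{u_J}-A_J$, each down-crossing $Y_J>t\ge Y_{J+1}$ makes $u_J$ a hit. Up-crossings and down-crossings alternate, so it suffices to count hits.

Divide the positions into intervals, called \emph{epochs}: the set $\{u:e_u=0\}$ and the sets $\{u:2^s\le e_u<2^{s+1}\}$, $s\in\mathbb Z$.

\emph{Step 1: few epochs contain hits.} Fix $t$. Let $u_{J_1}$ be the first hit and put $y=t+A_{J_1}$, so that $y\ge0$ by \eqref{hit}. For a later hit $u=u_J$, let $\bar d_J=\max_{J_1<j\le J}d_j$. This maximum takes at most $R$ values. Apart from at most $R$ indices $J$, it is attained before $J$. In that case \eqref{hit} gives
\[
y+\beta\bar d_J<e_u\le y+\beta m(e_u+\bar d_J).
\]
As $\beta m\le1/2$, it follows that $y+\beta\bar d_J<e_u\le2m(y+\beta\bar d_J)$. Such a range meets at most $\log_2(2m)+2$ epochs. So for every $t$ and every selection, the hits lie in at most $CRL$ epochs.

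\emph{Step 2: one epoch and one level.} The epoch with $e_u=0$ contains at most one hit, because $A_J$ is non-decreasing. Consider an epoch $\mathcal U$ on which $\gamma\le e_u<2\gamma$. Fix $t$, take $v\le u$ in $\mathcal U$, and condition on the selections before $v$.

Let $\mathcal A$ be the family of sets $S\subset\{v,\dots,u-1\}$ for which $u$ is a hit when the selected positions in $\{v,\dots,u\}$ are $S\cup\{u\}$. Take $S\in\mathcal A$, with $u=u_J$. Take $S'\supset S$ with at least two more elements, and mark the quantities for $S'$ with primes. Then
\[
A'_{J'-1}\ge A_{J-1}+\beta(2\gamma+d_J)\ge A_J\ge e_u-t,
\]
so $S'\notin\mathcal A$. Thus $\mathcal A$ has no chain of three sets. By Lemma~\ref{sperner}, $u$ is a hit with conditional probability at most $2/\sqrt{u-v+1}$.

Given any history before $v$, the expected number of hits in $\mathcal U$ from $v$ onwards is therefore at most $4\sqrt{|\mathcal U|}$. Whether $u$ is a hit depends only on the selections up to $u$. We may thus apply Markov's inequality afresh after each group of $\lceil8\sqrt{|\mathcal U|}\rceil$ hits. The probability of $x$ complete groups is at most $2^{-x}$. With high probability, $\mathcal U$ contains at most $CL\sqrt{|\mathcal U|}$ hits for $t$.

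\emph{Step 3: all levels.} Condition on the selections before $\mathcal U$. The position $u=u_J\in\mathcal U$ is a hit exactly when $t\in[e_u-A_J,e_u-A_{J-1})$, an interval of length at least $\beta\gamma$. So a hit for $t$ is also a hit for one of the two points of the lattice $\beta\gamma\mathbb Z$ that enclose $t$.

The number of hits in $\mathcal U$ is largest at one of the left endpoints,
\[
e_u-A_J=\Big(e_u-\beta\sum_{j\le J,\,u_j\in\mathcal U}e_{u_j}\Big)-\beta\Big(\sum_{u_j<\min\mathcal U}e_{u_j}+\sum_{j\le J}d_j\Big).
\]
The first bracket lies in $[0,2\gamma]$, and the second has at most $m$ possible values. It is therefore enough to consider a fixed set of at most $m(2/\beta+3)\le Cn^2$ lattice points. By a union bound, the conclusion of Step 2 holds for all $t$ and all epochs at once.

We sum over the at most $CRL$ epochs of Step 1. By the Cauchy--Schwarz inequality, the total is at most $CL\sqrt{RLm}$.
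\end{proof}

We translate this into a bound on influences. For a function $g$ of independent fair bits $\omega$ and a set $B$ of indices, let
\[
\Inf_B(g)=\sum_{j\in B}P\{g(\omega)\ne g(\omega^{\oplus j})\mid\omega_{B^c}\}.
\]
This is a random variable that depends on the bits outside $B$. We call an index $j$ \emph{selected} if $\omega_j=1$.

\begin{lemma}\label{inf}
Let $K=4k+\lceil C_0L\rceil\le n$, where $C_0>0$ is a constant, and fix reals $\ell_1\le\dots\le\ell_K$. For $\omega\in\{0,1\}^K$, let $T(\omega)$ be the statistic \eqref{T} with the selected $\ell_j$ as logarithms of the distances. It may be defined arbitrarily if at most $k$ indices are selected. Then for each fixed $B$, with high probability,
\[
\sup_t\Inf_B(1\{T\le t\})\le Ck^{3/4}L^3,
\]
where $C$ may also depend on $C_0$.
\end{lemma}

\begin{proof}
Let $w=\lceil C_1\sqrt{kL}\rceil$. If $w>k/8$, then $K\le CL$ and the claim is trivial. Otherwise call the first $2k-w$ indices \emph{inner} and the next $2w$ the \emph{window}. Let $\Omega$ be the event that the $(k+1)$-th selected index lies in the window. For large $C_1$ it has high probability, by Hoeffding's inequality.

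By Markov's inequality, $P(\Omega^c\mid\omega_{B^c})\le1/n$ with high probability. Pairs $(\omega,\omega^{\oplus j})$ that are not both in $\Omega$ then contribute at most $2K/n\le2$ to $\Inf_B$. Among the other pairs, indices beyond the window contribute nothing, and those in the window contribute at most $2w$.

It remains to treat the set $B_0$ of inner indices in $B$. Put $s=|B_0|\le2k$ and order $B_0$ uniformly at random. Let $\omega^N$ agree with $\omega$ outside $B_0$ and select exactly the first $N$ elements of $B_0$. The contribution of $B_0$ is
\[
2\sum_{N=1}^sN\binom sN2^{-s}\,P\big(\omega^N,\omega^{N-1}\in\Omega,\ 1\{T(\omega^N)\le t\}\ne1\{T(\omega^{N-1})\le t\}\bigm|\omega_{B^c}\big).
\]
Since $N\binom sN2^{-s}\le\sqrt s$, this is at most $2\sqrt s\,E(Z\mid\omega_{B^c})$. Here $Z\le n$ is the maximum over $t$ of the number of $N$ for which the displayed event occurs.

Condition on the inner bits outside $B_0$, and let $N_0$ of them be selected. If $\omega^N\in\Omega$, its $(k+1)$-th selected index is the $J$-th selected index of the window, where $J=k+1-N_0-N$. For $1\le u,J\le2w$ put
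\[
e_u=\ell_{2k-w+u}-\ell_{2k-w},\qquad d_J=\ell_{2k-w}-\ell_{j(J)},
\]
where $j(J)$ is the element of $B_0$ in place $k+1-N_0-J$. Put $d_J=0$ if there is no such place.

Passing from $N$ to $N-1$ within $\Omega$ raises $J$ by one. It adds $e_{u_J}+d_J$ to the sum of the $k$ smallest selected values. The $N$ with $\omega^N\in\Omega$ form an interval, and on it $T(\omega^N)$ equals $Y_J$ of Lemma~\ref{cross} plus a term that does not depend on $N$. Here $m=2w$ and $\beta=b/k\in[1/n,1/(2m)]$.

The sequence $(d_J)$ is a non-negative exchangeable sequence padded with zeros, and it is independent of the bits in the window. With ties broken at random, the record indicators of an exchangeable sequence are independent with means $1,1/2,1/3,\dots$. The number $R'$ of records among at most $m$ terms thus satisfies $E2^{R'}\le m+1$. By a union bound over starting points, the record condition holds with $R=CL$ with high probability.

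Lemma~\ref{cross} now gives $Z\le CL^2\sqrt w$ with high probability. Using Markov's inequality as above, $E(Z\mid\omega_{B^c})\le CL^2\sqrt w+1$ with high probability. The total is at most $2+2w+CL^2\sqrt{kw}\le Ck^{3/4}L^3$.
\end{proof}

\subsection{From influences to the jackknife}

In a general metric space, one point can be a neighbor of all others. The next lemma handles such points by conditioning, which is why we need the conditional influences $\Inf_B$.

\begin{lemma}\label{sum}
Let $\omega_1,\dots,\omega_{2n}$ be independent fair bits and $\sigma_i=2\omega_i-1$. Let $T_i$ be a real function of the bits in a set $\mathcal N_i$, where $i\notin\mathcal N_i$ and $|\mathcal N_i|\le K$, with $1\le K\le n$. Let $I\ge1$. Suppose that for each $i$ and each fixed $B$ we have $\sup_t\Inf_B(1\{T_i\le t\})\le CI$ with high probability. Then, with high probability,
\[
\sup_t\Big|\sum_{i=1}^{2n}\sigma_i1\{T_i\le t\}\Big|\le CL^{5/2}(\sqrt{nI}+K).
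\]
\end{lemma}

\begin{proof}
\emph{Step 1: layers.} In any set of indices, at least half of the members $j$ belong to $\mathcal N_i$ for at most $2K$ members $i$. Remove these $j$ and repeat. This splits the indices into at most $CL$ layers. In a layer $V$, each bit with index in $V$ is used by at most $2K$ of the $T_i$, $i\in V$.

It suffices to bound the sum over one layer $V$ by $CL^{3/2}(\sqrt{nI}+K)$. Condition on the bits outside $V$. We may assume that $\sup_t\Inf_V(1\{T_i\le t\})\le CI$ for all $i\in V$. All probabilities below are conditional, and \eqref{read} applies with $d=2K$.

\emph{Step 2: finitely many thresholds.} Let $\nu$ be the sum of the laws of the $T_i$, $i\in V$. Put $s_0=-\infty$ and $s_m=\min\{t:\nu(-\infty,t]\ge m\}$ for $1\le m\le|V|$. Each open interval $(s_{m-1},s_m)$ has $\nu$-mass at most one. By \eqref{read}, with high probability each contains at most $CKL$ of the $T_i$. So it suffices to treat a fixed $t=s_m$. Write $g_i=1\{T_i\le t\}$.

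\emph{Step 3: a dyadic decomposition.} Join $i,j\in V$ if $j\in\mathcal N_i$ or $i\in\mathcal N_j$. This graph has degrees at most $3K$, so it has a proper coloring with $2^q$ colors, where $3K<2^q\le6K$. Label the colors bijectively by binary strings of length $q$. For $0\le l\le q$, a \emph{cell of level $l$} consists of the indices whose labels begin with a given string of $l$ digits.

Let $g_i^l$ be the average of $g_i$ over the bits in the cell of level $l$ that contains $i$. Then $g_i^0=Eg_i$, and $g_i^q=g_i$ because the coloring is proper. With $f_i^l=g_i^l-g_i^{l-1}$,
\[
\sum_{i\in V}\sigma_ig_i=\sum_{i\in V}\sigma_iEg_i+\sum_{l=1}^q\sum_{i\in V}\sigma_if_i^l.
\]
The first sum is at most $C\sqrt{nL}$ in absolute value with high probability.

For $i$ in a given cell of level $l$, the function $f_i^l$ does not depend on the bits of that cell. Apply Hoeffding's inequality in each cell, given the other bits, and then the Cauchy--Schwarz inequality over the $2^l$ cells. With high probability,
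\begin{equation}\label{lev}
\Big|\sum_{i\in V}\sigma_if_i^l\Big|\le C\Big\{L2^l\sum_{i\in V}(f_i^l)^2\Big\}^{1/2}\le C\{L2^l(v_l+KL)\}^{1/2},
\end{equation}
where $v_l=\sum_{i\in V}E(f_i^l)^2$. The second step is \eqref{read}. It applies because $(f_i^l)^2\in[0,1]$ depends only on the bits in $\mathcal N_i$.

By the inequalities of Jensen and Poincar\'e,
\[
E(f_i^l)^2\le E(g_i-g_i^{l-1})^2\le\sum_jP\{g_i(\omega)\ne g_i(\omega^{\oplus j})\},
\]
where $j$ runs over the cell of level $l-1$ that contains $i$. Only indices with a color different from that of $i$ contribute. Under a uniformly random labeling, two distinct colors share their first $l-1$ digits with probability at most $2^{1-l}$. Hence some labeling satisfies $\sum_l2^lv_l\le CqnI$. We use this labeling, which does not depend on the bits in $V$. Summing \eqref{lev} over $l$ then gives $Cq\sqrt{LnI}+CKL$, as required.
\end{proof}

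\begin{theorem}\label{up}
There is a universal constant $C$ with the following property. For every non-atomic law on a separable metric space, every $b\in[1,2]$ and every $1\le k\le n-2$, with probability at least $1-1/n$,
\[
\Delta\le C\Big(\frac{k^{3/8}}{\sqrt n}+\frac kn\Big)\log^4n.
\]
\end{theorem}

\begin{proof}
Let $K=4k+\lceil C_0L\rceil$. The claim is trivial if $n$ is bounded or $K>n$. Otherwise draw $Z_1,\dots,Z_{2n}$ from $\mu$ and select each of them by an independent fair bit. Condition on the points, which are almost surely distinct.

Let $\mathcal N_i$ index the $K$ other points closest to $Z_i$, with ties broken by index. Let $T_i$ be the statistic at $Z_i$ computed from the selected points in $\mathcal N_i$. If at most $k$ of them are selected, let $T_i$ be a constant larger than all its other values. For large $C_0$, with high probability this occurs for no $i$. Each $T_i$ is then the statistic computed from all selected points other than $Z_i$.

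Lemmas~\ref{inf} and~\ref{sum}, with $I=k^{3/4}L^3$, give with high probability
\[
\sup_t\Big|\frac1n\sum_{i=1}^{2n}\sigma_i1\{T_i\le t\}\Big|\le C\Big(\frac{k^{3/8}}{\sqrt n}+\frac kn\Big)L^4.
\]
The constants do not depend on the points, so we may average over them.

Exactly $n$ points are selected with probability at least $1/(2\sqrt n)$. Both statements therefore keep their high probability given this event. The selected points are then a training sample from $\mu$, and the others are an independent sample of size $n$. The expression inside the absolute value is $\widehat F(t)$ minus the empirical distribution function of $n$ independent draws from $F$. By the DKW inequality, the latter is uniformly within $C\sqrt{L/n}$ of $F$ with high probability.
\end{proof}

\section{Application}\label{app}

\subsection{The worst case for the GPDC}

The two bounds determine the worst-case error of either test, up to logarithmic factors, over nearly the whole range of $k$.

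\begin{corollary}
Let $\alpha\in(0,1)$ and $p\ge1$, and put $\rho=k^{3/8}/\sqrt n+k/n$. There are positive constants $c,C,k_0$, depending only on $\alpha$ and $p$, such that for $b\in[1,2]$ and $k_0\le k\le n/k_0$,
\[
\frac{c\rho}{\sqrt{\log n}}\le\sup_fE|\alpha_{\lceil\alpha n\rceil}-\alpha|\le C\rho\log^4n.
\]
The supremum may be taken over all densities on $\mathbb R^p$ or over the compactly supported smooth ones.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{leveldelta} and Theorem~\ref{up}. The ratio of the first term of $\rho$ to the second is $(nk^{-5/4})^{1/2}$. If Theorem~\ref{low} applies, the first term dominates and we are done. If it does not, then $nk^{-5/4}=O(\log n)$ and $\rho=O(\sqrt{\log n}\,k/n)$. In that case Theorem~\ref{low2} applies, provided $k_0$ is large.
\end{proof}

\subsection{Comparison with other procedures}

The exponent $3/8$ comes from the opposite signs in \eqref{T}. It does not occur for the $k$-th neighbor distance, or for an average of the first $k$ distances.

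\begin{theorem}\label{mono}
Replace \eqref{T} by any measurable function of $(D_{(1)},\dots,D_{(k+1)})$ that is non-decreasing in each argument. Under the other assumptions of Theorem~\ref{up}, with probability at least $1-1/n$,
\[
\Delta\le C\Big(\frac{k^{1/4}}{\sqrt n}+\frac kn\Big)\log^4n.
\]
\end{theorem}

\begin{proof}
Define $T_i$ as in the proof of Theorem~\ref{up}. Selecting one more point cannot increase an ordered distance. So $1\{T_i\le t\}$ is a monotone function of the bits, and it stays monotone when some of them are fixed. Its conditional influences are therefore at most $\sqrt K$. The rest of the proof is unchanged, with $I=\sqrt K$.
\end{proof}

If $k$ is of order $n^\kappa$ with $0<\kappa<4/5$, the lower bound of Theorem~\ref{low} exceeds this upper bound by a power of $n$. In this range, the jackknife has a strictly worse guarantee for the tests of the GPDC than for any monotone statistic of the same distances.

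One can also keep the statistics of the GPDC and give up the jackknife. If half of the data serve as neighbors and the other half set the threshold, the DKW inequality gives an error of order $n^{-1/2}$ for every $k$. Under the densities of Theorem~\ref{low}, this is better than the jackknife by a factor of at least order $k^{3/8}$. The price is a smaller set of neighbors, and we have not studied its effect on power.

\section{Conclusion}

For $k$ between a large constant and a small multiple of $n$, the worst-case error in the realized level of each GPDC test is $k^{3/8}/\sqrt n+k/n$, up to logarithmic factors. The lower bound already holds for smooth densities on the line. The upper bound on the jackknife estimate holds for non-atomic laws in every separable metric space. Thus the loss is caused by a cancellation inside the statistic, and high dimension can increase it by logarithmic factors at most.

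Three questions remain open. We have not determined the exact power of the logarithm. Our densities vary over many scales, and a fixed regular density may allow a faster rate. Finally, the Bonferroni correction can be conservative, so our lower bounds do not show that the combined classifier exceeds its overall level.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Barber, R.~F., Cand\`es, E.~J., Ramdas, A. and Tibshirani, R.~J. (2021). Predictive inference with the jackknife+. \emph{Ann. Statist.} 49, 486--507.
\item Bax, E., Weng, L. and Tian, X. (2014). Speculate-correct error bounds for $k$-nearest neighbor classifiers. arXiv:1410.2500.
\item Blais, E., Canonne, C.~L., Oliveira, I.~C., Servedio, R.~A. and Tan, L.-Y. (2015). Learning circuits with few negations. \emph{APPROX/RANDOM}.
\item Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{COLT}.
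\item Celisse, A. and Mary-Huard, T. (2018). Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. \emph{J. Mach. Learn. Res.} 19. arXiv:1508.04905.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Devroye, L. and Wagner, T.~J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory} 25, 202--207.
\item Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.
\item Feldman, V. and Vondr\'ak, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.
\item Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 99--108.
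\item Gu, X., Akoglu, L. and Rinaldo, A. (2019). Statistical analysis of nearest neighbor methods for anomaly detection. arXiv:1907.03813.
\item Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.
\item Levina, E. and Bickel, P.~J. (2004). Maximum likelihood estimation of intrinsic dimension. \emph{NIPS}.
\item Liang, R. and Barber, R.~F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\item Maurer, A. (2022). Concentration of the missing mass in metric spaces. arXiv:2206.02012.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Rogers, W.~H. and Wagner, T.~J. (1978). A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.} 6, 506--514.
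\item Rogozin, B.~A. (1961). An estimate for concentration functions. \emph{Theory Probab. Appl.} 6, 94--97.
\item Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. \emph{Ann. Statist.} 51, 290--311.
\item Vignotto, E. and Engelke, S. (2018). Extreme value theory for open set classification -- GPD and GEV classifiers. arXiv:1808.09902.
\item Zhao, M. and Saligrama, V. (2009). Anomaly detection with score functions based on nearest neighbor graphs. \emph{NIPS}.
\end{list}

\end{document}
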